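# Sharp limits on the stability of regularised linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheriff and Chatterjee added a parameter $\delta$ to the error constrained linear inverse problem, and listed good conditioning among its benefits. We determine how stable any method for this problem can be. For the $\ell_1$ cost, consider the least Lipschitz constant, from $\ell_2$ to $\ell_1$, of a map that solves every instance to relative accuracy $\eta$. For $0<\eta\le1$ and $0<\delta\le1/4$, its worst case over dictionaries of $K\ge4$ unit vectors in $\mathbb R^n$, $n\ge3$, equals
$$\frac1\delta\left(\sqrt{\frac{\min\{n,\log K\}}{\eta}}+\frac1{\eta+\delta\sqrt\eta}\right)$$
up to absolute constants. For a Gaussian dictionary of fixed redundancy greater than one and $0\le\delta\le1$, it is with high probability $1/(\eta+\sqrt{\delta\eta})$ up to polynomial factors in $n$, whenever this quantity lies between $2$ and $e^{\kappa n}$. Here $\kappa>0$ depends only on the redundancy. In particular, for such dictionaries every selection of exact solutions has an exponentially large Lipschitz constant, for all $\delta\in[0,1]$.

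## 1. Introduction

A linear inverse problem (LIP) asks for a vector $f$ that explains observed data $x$ through a linear map $\phi$. When many vectors do so, one picks a vector of least cost $c(f)$ subject to $\|x-\phi f\|\le\epsilon$. In compressed sensing the cost is the $\ell_1$ norm, and in low rank recovery it is the nuclear norm. In dictionary learning the same problem is solved for every sample, so its solution defines an *encoder* $x\mapsto f(x)$. One would like nearby samples to receive nearby codes.

With dictionary learning in mind, Sheriff and Chatterjee [1] enlarged the error tolerance by $\delta$ times the cost. They proved that the resulting problem is equivalent to certain convex-concave min-max problems, and that the reconstruction $\phi f$ is unique. They also named numerical stability and good conditioning as advantages of a positive $\delta$, without quantifying them. Their equivalences are exact, but a better reformulation or algorithm might still produce more stable codes. This article determines how far such an improvement can go.

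Existing stability results address different questions. The recovery theorem of Candès, Romberg and Tao [2] compares the solution for noisy data with a sparse signal. It does not bound the difference of two solutions by the difference of their data. Solutions of linear programs are Lipschitz in the right-hand side [3], and local constants for the Lasso are known in terms of the active columns [4]. These constants depend on how well submatrices are conditioned. For Gaussian matrices, Todd, Tunçel and Ye [5] give exponential upper bounds on condition numbers of this kind. Cohen, DeVore, Petrova and Wojtaszczyk [6] construct globally Lipschitz decoders, which are not required to nearly minimise the cost. The closest trade-off between accuracy and smoothness that we know is that of Epasto, Mahdian, Mirrokni and Zampetakis [7] for soft-max functions. A qualitative counterpart is Kalton's study [8] of uniformly continuous sections of quotient maps.

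In this article we allow the encoder to be an arbitrary map, so our lower bounds apply to every reformulation and algorithm. We first find the worst-case trade-off between accuracy and stability, up to absolute constants in all parameters. We then show that instability also occurs for Gaussian dictionaries, the standard example of a good measurement matrix. The reason is geometric: the convex hull of the signed atoms has exponentially flat facets. To our knowledge both results are new.

Section 2 states the problem and the main results. Section 3 develops the geometry and gives the proofs. Throughout, $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. "With high probability" means with probability tending to one as $n\to\infty$.

## 2. Problem statement and main results

Let $c$ be a norm on $\mathbb R^K$ with unit ball $V$, let $\phi:\mathbb R^K\to\mathbb R^n$ be linear, and let $\epsilon,\delta\ge0$. The regularised LIP of [1] is
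$$C(x)=C_\delta(\phi,x,\epsilon):=\min\{t:\ c(f)\le t,\ \ \|x-\phi f\|\le\epsilon+\delta t\ \text{ for some }f\}.\tag{1}$$
We assume that $\delta>0$ or that $\phi$ is onto, so that $C$ is finite. When $c=\|\cdot\|_1$, we call the matrix of $\phi$ a *dictionary* and its columns *atoms*.

**Definition 2.1.** Let $0\le\eta\le1$. An encoder $f:\mathbb R^n\to\mathbb R^K$ is *$\eta$-optimal* if for every $x$,
$$c(f(x))\le(1+\eta)C(x),\qquad\|x-\phi f(x)\|\le\epsilon+\delta(1+\eta)C(x).$$
We write $L(\phi,\epsilon,\delta,\eta)$ for the infimum, over all such encoders, of
$$\operatorname{Lip}(f):=\sup_{x\ne x'}\frac{c(f(x)-f(x'))}{\|x-x'\|}.$$

**Remark 2.2.** For $\delta>0$, the objective of the unconstrained min-max problem in [1] satisfies
$$\sup_{\|\lambda\|\le1/\delta}\Big(c(f)(1-\delta\|\lambda\|)+\langle\lambda,x-\phi f\rangle-\epsilon\|\lambda\|\Big)=\max\Big\{c(f),\frac{\|x-\phi f\|-\epsilon}{\delta}\Big\}.$$
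Thus $\eta$ bounds the relative suboptimality of the minimising player.

### 2.1. The worst case

**Theorem 2.3.** *Let $c=\|\cdot\|_1$, $n\ge3$, $K\ge4$, $\epsilon\ge0$, $0<\delta\le1/4$ and $0<\eta\le1$. Put $N=\min\{n,\log K\}$. Then, up to absolute constant factors,*
$$\sup_D L(D,\epsilon,\delta,\eta)\asymp\frac1\delta\left(\sqrt{\frac N\eta}+\frac1{\eta+\delta\sqrt\eta}\right),\tag{2}$$
*where $D$ ranges over the $n\times K$ dictionaries with unit atoms. With $N=n$, the upper bound holds for every norm $c$ and every $\phi$ satisfying $\|\phi f\|\le c(f)$ for all $f$.*

**Remark 2.4.** If $N\delta^2\ge1$, the first term of (2) always dominates. Otherwise there are three regimes.

| Accuracy | Order of (2) |
|---|---|
| $1/N\le\eta\le1$ | $\delta^{-1}\sqrt{N/\eta}$ |
| $\delta^2\le\eta\le1/N$ | $\delta^{-1}\eta^{-1}$ |
| $\eta\le\delta^2$ | $\delta^{-2}\eta^{-1/2}$ |

By comparison, the optimal value $C$ is always $1/\delta$-Lipschitz. Indeed, if $(t,f)$ is feasible for $x$, then $(t+\|x-x'\|/\delta,f)$ is feasible for $x'$.

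### 2.2. Gaussian dictionaries

**Theorem 2.5.** *Let $c=\|\cdot\|_1$, fix $\alpha>1$, and let $K=\lceil\alpha n\rceil$. Let $D=(d_1,\dots,d_K)$ have independent $\mathcal N(0,1/n)$ entries. There is $\kappa=\kappa(\alpha)>0$ with the following property. For any sequence $\sigma_n\in[e^{-\kappa n},1/2]$, with high probability both assertions below hold simultaneously for all $\epsilon\ge0$ and $\delta,\eta\in[0,1]$.*

*(i) If $\eta+\sqrt{\delta\eta}\le\sigma_n$, then $L(D,\epsilon,\delta,\eta)\ge n^{-25}/\sigma_n$.*

*(ii) If $\eta>0$, then $L(D,\epsilon,\delta,\eta)\le n^2/(\eta+\sqrt{\delta\eta})$.*

**Corollary 2.6.** *In this setting, with high probability, every selection of exact solutions of (1) has Lipschitz constant at least $e^{\kappa n/2}$, for all $\epsilon\ge0$ and $\delta\in[0,1]$. For basis pursuit ($\epsilon=\delta=0$), this remains true on every neighbourhood of the atom $d_K$.*

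**Remark 2.7.** Let $\eta=e^{-\tau n}$ with $0<\tau\le\kappa$. The best Lipschitz constant is $e^{\tau n+O(\log n)}$ for $\delta=0$, and $e^{\tau n/2+O(\log n)}$ for fixed $\delta\in(0,1]$. Regularisation therefore halves the exponent, and no algorithm gains more. We have not optimised the powers of $n$. All these bounds concern the worst pair of data points.

## 3. Theory and proofs

### Stable encoders

We first treat a fixed budget, using two standard devices: Gaussian smoothing and strongly convex regularisation. Put $\Theta=\min\{\sqrt n,2\sqrt{\log K}\}$ if $c=\|\cdot\|_1$ and $K\ge3$, and $\Theta=\sqrt n$ otherwise.

**Lemma 3.1.** *For every $s>0$ there is $F:\mathbb R^n\to V$ with $\operatorname{Lip}(F)\le\Theta/s$ and*
$$\|z-\phi F(z)\|^2\le\operatorname{dist}(z,\phi V)^2+s^2\quad\text{for all }z.$$

*Proof.* Let $F_0(z)$ be a measurable choice of minimiser of $\|z-\phi h\|$ over $h\in V$. Put $F(z)=\mathbb EF_0(z+\xi)$ with $\xi\sim\mathcal N(0,s^2I/n)$. Let $p$ and $p'$ be the projections of $z$ and $z+\xi$ onto $\phi V$. Expanding $\|z+\xi-p'\|^2+\|p'-p\|^2\le\|z+\xi-p\|^2$ gives
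$$\|z-p'\|^2-\|z-p\|^2\le2\langle\xi,p'-p\rangle-\|p'-p\|^2\le\|\xi\|^2.$$
Jensen's inequality now gives the error bound. The densities of $z+\xi$ and $z'+\xi$ differ by at most $\sqrt n\|z-z'\|/s$ in $L^1$. Since $c(F_0)\le1$, we get $\operatorname{Lip}(F)\le\sqrt n/s$.

For the $\ell_1$ norm, we may instead let $F(z)$ minimise $\|z-\phi h\|^2+s^2\|h\|_q^2$ over $V$, where $q=1+1/\log K$. The error bound holds because $\|h\|_q\le1$ on $V$. The function $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [9]. Put $\Delta=F(z)-F(z')$. Adding the optimality conditions at $z$ and $z'$ gives
$$(q-1)s^2\|\Delta\|_q^2\le\langle z-z',\phi\Delta\rangle-\|\phi\Delta\|^2\le\tfrac14\|z-z'\|^2.$$
Since $\|\Delta\|_1\le e\|\Delta\|_q$, we get $\operatorname{Lip}(F)\le2\sqrt{\log K}/s$. ∎

In (1) the budget itself moves with $x$. We handle this by averaging over budgets. Write $\rho(x)=\epsilon+\delta C(x)$.

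**Lemma 3.2.** *Suppose that $\|\phi h\|\le2$ on $V$ and that $C$ is $\Lambda$-Lipschitz. Let $0<s\le1/2$ and $0<\eta\le1$. There are maps $f_1,f_2$ with*
$$\|x-\phi f_i(x)\|^2\le\rho(x)^2+6s^2C(x)^2\qquad(i=1,2)$$
*such that*

- *$c(f_1(x))\le C(x)$ and $\operatorname{Lip}(f_1)\le\Theta/s+11\Lambda/(2s)$;*
- *$c(f_2(x))\le(1+\eta)C(x)$ and $\operatorname{Lip}(f_2)\le\Theta/s+11\Lambda/\eta$.*

*Proof.* Put $F_t(x)=tF(x/t)$. For $[a,b]\subset[1/2,2]$ and $\gamma>0$, let
$$\Psi(x,\gamma)=\frac1{(b-a)\gamma}\int_{a\gamma}^{b\gamma}F_t(x)\,dt,$$
and extend continuously by $\Psi(x,0)=0$. This map is $\Theta/s$-Lipschitz in $x$. Since $c(F_t)\le t$,
$$c(\partial_\gamma\Psi)\le2+\frac8{b-a}\le\frac{11}{b-a}.$$
So $f(x)=\Psi(x,C(x))$ has $\operatorname{Lip}(f)\le\Theta/s+11\Lambda/(b-a)$. Write $C=C(x)$. By convexity, $c(f(x))\le(a+b)C/2$ and
$$\|x-\phi f(x)\|^2\le\frac1{b-a}\int_a^b\operatorname{dist}(x,uC\phi V)^2\,du+4s^2C^2.$$

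For $f_2$, take $[a,b]=[1,1+\eta]$, on which the distance is at most $\rho(x)$. For $f_1$, take $[a,b]=[1-s,1+s]$, and let $Ch$ be an optimal code with $h\in V$. The average of $\|x-uC\phi h\|^2$ over this interval is
$$\|x-C\phi h\|^2+\tfrac13s^2C^2\|\phi h\|^2\le\rho(x)^2+\tfrac43s^2C^2.\qquad∎$$

### Two unstable dictionaries

The remaining lemmas concern $c=\|\cdot\|_1$.

**Lemma 3.3.** *(i) $L(D,\epsilon,\delta,\eta)\ge L(D,0,\delta,\eta)$.*

*(ii) Let $\delta>0$, and let $P$ have at most $K/2$ atoms, all in the unit ball of $\mathbb R^{n-1}$. Then some $n\times K$ dictionary $D$ with unit atoms has $L(D,0,\delta,\eta)\ge L(P,0,\delta,\eta)$.*

*Proof.* (i) Let $f$ be Lipschitz and $\eta$-optimal, so that $f(0)=0$. By the Arzelà–Ascoli theorem, $f(\lambda x)/\lambda$ converges along some sequence $\lambda\to\infty$. The limit has no larger Lipschitz constant. It is $\eta$-optimal for $\epsilon=0$, because $C_\delta(D,\lambda x,\epsilon)\le\lambda C_\delta(D,x,0)$.

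(ii) Replace each atom $p$ by the pair $p\pm\sqrt{1-\|p\|^2}\,e_n$, and repeat atoms until there are $K$. Splitting coefficients equally within pairs shows that $C_\delta(D,x,0)\le C_\delta(P,x,0)$ on $\mathbb R^{n-1}$. Given an encoder for $D$, restrict it to $\mathbb R^{n-1}$ and add the coefficients that belong to the same $p$. This does not increase the cost, the residual or the Lipschitz constant. ∎

The first example uses the coordinate flipping argument familiar from Assouad's lemma.

**Lemma 3.4.** *Let $0<\delta\le1/4$ and $0<\eta\le1$. For each $m\ge1$, some dictionary $P$ with $2^m$ atoms in the unit ball of $\mathbb R^{m+1}$ has*
$$L(P,0,\delta,\eta)\ge\frac{\sqrt m}{4\delta\sqrt{3\eta}}.$$

*Proof.* Put $\tau=\delta\sqrt{3\eta}<1/2$. For $u\in\{\pm1\}^m$, take the atom $p_u=2\tau u/\sqrt m\in\mathbb R^m$ and the sample $x_u=p_u+\delta e_{m+1}$. Then $C(x_u)\le1$.

Let $f$ be $\eta$-optimal and $L$-Lipschitz, and put $z(u)=Pf(x_u)$. We have $\delta^2+\|p_u-z(u)\|^2\le(1+\eta)^2\delta^2$. Hence $\|p_u-z(u)\|\le\tau$, and so $\langle u,z(u)\rangle\ge\tau\sqrt m$.

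Flipping $u_i$ moves $x_u$ by $4\tau/\sqrt m$. It therefore changes $z_i(u)$ by at most $8\tau^2L/m$. For uniform $u$ this gives $\mathbb E[u_iz_i(u)]\le4\tau^2L/m$. Summing over $i$ yields $\tau\sqrt m\le4\tau^2L$. ∎

The second example has a short edge that points almost at the origin.

**Lemma 3.5.** *Let $0<\delta\le1/4$ and $\eta>0$, and suppose that $\ell:=2\eta+8\delta\sqrt\eta\le1/4$. The dictionary $P$ with atoms $p_1=(\frac12,\delta)$ and $p_2=(\frac12+\ell,\delta)$ has*
$$L(P,0,\delta,\eta)\ge\frac3{32\,\delta\ell}.$$

*Proof.* Put $x_i=p_i+(0,\delta)$, so that $C(\lambda x_i)\le\lambda$ for $\lambda>0$. Let $\lambda(a_1,a_2)$ be an $\eta$-optimal code of $\lambda x_i$, and put $u=a_1+a_2\le1+\eta$. The residual divided by $\lambda$ is
$$r=\Big(\tfrac12(1-u)+\ell(i-1-a_2),\ \ \delta(2-u)\Big),\qquad\|r\|\le(1+\eta)\delta.$$
It follows that $|1-u|\le\eta$ and $r_2\ge(1-\eta)\delta$, and hence $|r_1|\le2\delta\sqrt\eta$. Therefore $|a_2-(i-1)|\le1/4$.

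The points $(1+2\ell)x_1$ and $x_2$ are at distance $4\delta\ell$. The second coefficients of their codes are at most $3/8$ and at least $3/4$, respectively. ∎

Both examples remain valid in any larger ambient dimension.

### Flat facets

**Definition 3.6.** Let $M\ge1$ and $s>0$. A dictionary $D$ has an *$(M,s)$-flat facet* if there are an index set $S\ni K$ and vectors $y,w\in\mathbb R^n$, $v\in\mathbb R^K$ such that

- $\|y\|\le M$, $|\langle d_j,y\rangle|=1$ for $j\in S$, and $|\langle d_j,y\rangle|\le1-1/M$ for $j\notin S$;
- $\|w\|=1$ and $\langle d_j,w\rangle=0$ for $j\in S\setminus\{K\}$;
- $v$ is supported on $S$, $v_K=1$, $\|v\|_1\le M$ and $Dv=sw$.

These conditions imply $\langle d_K,w\rangle=s$.

**Lemma 3.7.** *Suppose that $D$ has atoms of norm at most $2$ and an $(M,s)$-flat facet. Let $\delta,\eta\in[0,1]$ and $\sigma=\eta+\sqrt{\delta\eta}$. If $16M^3\sigma\le s$, then $L(D,0,\delta,\eta)\ge1/(4Ms)$.*

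*Proof.* By changing the signs of $y$ and of atoms other than $d_K$, we may assume that $\langle d_j,y\rangle=1$ on $S$. Put $\hat y=y/\|y\|$, and note that $\|y\|\ge1/2$. For $a\ge0$ supported on $S$, put
$$t=\|a\|_1,\qquad x(a)=Da+\delta t\hat y.$$
Then $C(x(a))\le t$. Let $f$ be an $\eta$-optimal code of $x(a)$, with residual $r=x(a)-Df$. Put $R=(1+\eta)\delta t$, so that $\|r\|\le R$. Pairing $x(a)=Df+r$ with $y$ gives
$$\frac{\|f_{S^c}\|_1}M+\|y\|\big(R-\langle\hat y,r\rangle\big)\le\eta t(1+\delta\|y\|).$$
Both terms on the left are nonnegative. Hence $\|f_{S^c}\|_1\le2M^2\eta t$, and
$$\|r-R\hat y\|^2\le2R\big(R-\langle\hat y,r\rangle\big)\le12\delta\eta t^2.$$
Consequently $\|D(f-a)\|=\|r-\delta t\hat y\|\le4\sigma t$. Pairing $D(f-a)$ with $w$ gives
$$s\,|f_K-a_K|\le4\sigma t+4M^2\eta t\le8M^2\sigma t.\tag{3}$$

Apply (3) to the positive and negative parts $v_+$ and $v_-$ of $v$. The last coefficients of the codes of $x(v_+)$ and $x(v_-)$ differ by at least $1-8M^3\sigma/s\ge1/2$. On the other hand, $\|v_+\|_1-\|v_-\|_1=\langle y,Dv\rangle$ has modulus at most $Ms$. So $\|x(v_+)-x(v_-)\|\le s+Ms\le2Ms$. ∎

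### Flat facets of Gaussian dictionaries

**Proposition 3.8.** *Let $D$ be as in Theorem 2.5. There is $\kappa(\alpha)>0$ such that, for any sequence $s_n\in[e^{-\kappa n},n^{-1/2}]$, with high probability $D$ has an $(n^6,s)$-flat facet with $s\in[s_n,2s_n]$.*

The plan is to set the last atom aside and find many edges of the polytope $\{y:|\langle d_j,y\rangle|\le1,\ j<K\}$ that are spread out in space. A second moment argument then shows that the hyperplane of the last atom cuts one of them at a very small, prescribed angle.

Put $g_j=\sqrt n\,d_j$ and $G=(g_1,\dots,g_{K-1})$. Let $\bar G$ consist of the first $n-1$ rows of $G$, and identify $\mathbb R^{n-1}$ with $e_n^\perp$. Constants below depend only on $\alpha$, and $n$ is large.

We use three standard facts: concentration of Gaussian norms, the bounds on extreme singular values [10], and the Kashin–Garnaev–Gluskin theorem for random subspaces [11]. They give a constant $A\ge2$ such that, with high probability,
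$$\tfrac34\le\|d_j\|\le2\ \ (j\le K),\qquad\frac{\sqrt K}A\|z\|\le\|G^\top z\|\le A\sqrt n\|z\|\ \ (z\in\mathbb R^n),\tag{4}$$
and $\|v\|\le A\|v\|_1/\sqrt n$ for all $v\in\ker\bar G$. Put $m=\lfloor n/(9A^2)\rfloor$. By the Cauchy–Schwarz inequality, the last bound implies
$$\|v_U\|_1\le\tfrac12\|v_{U^c}\|_1\qquad(v\in\ker\bar G,\ |U|=m).\tag{5}$$

For $U\subset\{1,\dots,K-1\}$ of size $m$, define
$$Q_U=\{y\in\mathbb R^{n-1}:\ \langle g_j,y\rangle=1\ (j\in U),\ \ |\langle g_j,y\rangle|\le1\ (j<K)\}.$$
By (4), $Q_U$ lies in the ball of radius $A$. It is also nonempty. Indeed, by (5) and the Hahn–Banach theorem, there is $\chi$ supported on $U^c$ with $\|\chi\|_\infty\le1/2$ and $\langle\chi,v\rangle=-\sum_{j\in U}v_j$ on $\ker\bar G$. Thus $\mathbf 1_U+\chi$ lies in the range of $\bar G^\top$.

Independently of $D$, draw $\omega=(U,b)$ with $U$ uniform and $b\sim\mathcal N(0,I_{n-1})$ independent of $U$. Let $y_\omega$ maximise $\langle b,y\rangle$ over $Q_U$. Almost surely the maximiser is unique and every vertex of $Q_U$ has exactly $n-1$ tight indices. Let $T=T_\omega\supset U$ be the tight set at $y_\omega$. Then $\bar G_T$ is invertible. Let $w_\omega\in\mathbb R^n$ be a unit vector orthogonal to all $g_j$ with $j\in T$.

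Call $\omega$ *regular* if
$$|\langle g_j,y_\omega\rangle|\le1-n^{-2}\quad(j<K,\ j\notin T),\tag{6}$$
$$\|\bar G_T^{-1}z\|_1\le n^5\|z\|\quad(z\in\mathbb R^{n-1}).\tag{7}$$
Estimates of slacks and multipliers like the next one are familiar from the smoothed analysis of linear programming [12].

**Lemma 3.9.** *With high probability, $G$ is such that $\mathbb P_\omega(\omega\text{ is regular})\ge1/2$.*

*Proof.* **Slacks.** Fix $\omega$ and $j\notin U$. If $j\notin T$, then $y_\omega$ equals the maximiser $y^{(j)}$ computed without constraint $j$, which is independent of $g_j$. A centred Gaussian variable of any variance has modulus in $[1-t,1]$ with probability at most $t$, for $t\le1/2$. So the joint probability that $Q_U\ne\emptyset$ and (6) fails is at most $K/n^2$. By Markov's inequality, with high probability $G$ satisfies (4), (5) and $\mathbb P_\omega(\text{(6) fails})\le1/8$. Fix such a $G$.

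**Normal cones.** Fix $U$, put $t=n^{-4}$, and let $h$ be the support function of $Q_U$. For a standard Gaussian vector $\xi$, put
$$J(b)=\mathbb E_\xi h(b+t\xi)-h(b)\ge0.$$
By homogeneity,
$$\mathbb E_bJ(b)=(\sqrt{1+t^2}-1)\,\mathbb E_bh(b)\le t^2A\sqrt n/2.$$

Suppose that (6) holds, but $y=y_\omega$ is not optimal for some objective within distance $t$ of $b$. Then another vertex $y'$ satisfies $\langle b,y'-y\rangle\ge-t\|y'-y\|$. Some constraint is tight at $y'$ and not at $y$, so (4) and (6) give $\|y'-y\|\ge n^{-5/2}/2$. Moreover,
$$h(b+t\xi)\ge h(b)+t\langle\xi,y\rangle+t\big(\langle\xi,y'-y\rangle-\|y'-y\|\big)_+.$$
Since $\mathbb E(\xi_1-1)_+>1/13$, we get $J(b)\ge tn^{-5/2}/26$. By Markov's inequality, this situation has probability at most $13A/n$.

Hence with probability at least $1/2$, condition (6) holds, $\|b\|\le2\sqrt n$, and $y$ is optimal for all $b'$ with $\|b'-b\|\le t$.

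**Conditioning.** For such $b'$, let $a=\bar G_T^{-1}b'$, extended by zeros. Optimality gives $a_j\langle g_j,y\rangle\ge0$ for $j\in T\setminus U$. Let $a^0$ be the solution of $\bar Ga^0=b'$ of least Euclidean norm. By (4), $\|a^0\|_1\le A\|b'\|$. We have
$$\|a_{U^c}\|_1-\|a_U\|_1\le\langle b',y\rangle\le\|a^0\|_1,\qquad\|a_U\|_1\le\|a^0\|_1+\tfrac12\|a_{U^c}\|_1,$$
where the last inequality is (5) applied to $a-a^0$. Together these give $\|a\|_1\le7A\|b'\|$. Applying this to $b'=b\pm tz$ with $\|z\|=1$, we obtain
$$\|\bar G_T^{-1}z\|_1\le7A(2\sqrt n+1)n^4\le n^5.\qquad∎$$

Say that a plane $\Pi$ is *$\theta$-close* to a subspace $E$ if some unit vector of $\Pi$ is at distance less than $\theta$ from $E$. Let $\Pi_\omega=\operatorname{span}(y_\omega,w_\omega)$.

**Lemma 3.10.** *There are $\theta,\kappa_0>0$ such that, with high probability, $G$ has the following property. For every subspace $E\subset\mathbb R^n$ of dimension at most $\sqrt n+2$,*
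$$\mathbb P_\omega(\Pi_\omega\text{ is }\theta\text{-close to }E)\le e^{-\kappa_0n}.$$

*Proof.* Put $\gamma=(\alpha-1)/2$. For a unit vector $z$, a level $\ell\ge0$ and a small constant $\tau>0$, let
$$I(z,\ell)=\big\{j<K:\ \big||\langle g_j,z\rangle|-\ell\big|\le\tau\big\}.$$
We first show that, with high probability,
$$|I(z,\ell)|\le(1+\gamma)n\quad\text{for all }z,\ell.\tag{8}$$

Suppose that (4) holds and $(z,\ell)$ violates (8). Then $\ell\le A+\tau$. Approximate $z$ by a point $z_0$ of a fixed $\tau'$-net of the sphere, where $\tau'=\tau\sqrt{\gamma/2}/A$. Approximate $\ell$ by the nearest $\ell_0\in\tau\mathbb Z$. By (4), at most $\gamma n/2$ indices have $|\langle g_j,z-z_0\rangle|>\tau$. So at least $(1+\gamma/2)n$ indices satisfy $\big||\langle g_j,z_0\rangle|-\ell_0\big|\le3\tau$.

For fixed $(z_0,\ell_0)$ these events are independent, and each has probability at most $5\tau$. A union bound gives total probability at most
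$$(A/\tau+3)\,(3/\tau')^n\,2^K\,(5\tau)^{(1+\gamma/2)n}.$$
This tends to zero if $\tau$ is small enough, which proves (8).

Now fix $G$ satisfying (4), (5) and (8). Fix $E$ and a $\theta$-net of its unit sphere. Suppose that a unit vector $z\in\Pi_\omega$ is within $\theta$ of $E$. Then it is within $3\theta$ of a net point $z_0$.

Because $z\in\Pi_\omega$, the numbers $|\langle g_j,z\rangle|$ for $j\in T_\omega$ have a common value $\ell$. By (4), $\ell\le2A$. Take $\ell_0\in\tau\mathbb Z$ nearest to $\ell$. Every $j\in T_\omega\setminus I(z_0,\ell_0)$ has $|\langle g_j,z-z_0\rangle|>\tau/2$. Since $U\subset T_\omega$, (4) gives
$$|U\setminus I(z_0,\ell_0)|\le36A^2\theta^2n/\tau^2.\tag{9}$$

By (8), the complement of $I(z_0,\ell_0)$ contains at least a fraction $p=\gamma/(2\alpha)$ of the indices. Choose $\theta$ so that the right side of (9) is at most $pm/2$. For fixed $(z_0,\ell_0)$, Hoeffding's inequality for sampling without replacement bounds the probability of (9) by $e^{-p^2m/2}$. There are only $e^{O(\sqrt n)}$ such pairs. ∎

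The next lemma is the second moment argument. Conditioning on a few principal directions raises its success probability from a constant to nearly one.

**Lemma 3.11.** *Let $\nu$ be a probability measure on finitely many pairs $(W_i,B_i)$. Each $W_i$ is an $n\times2$ matrix with orthonormal columns. Each $B_i\subset\mathbb R^2$ is a Borel set of area at least $a$ inside the disc of radius $R$ about the origin. Let $1\le k\le n$ and $0<\theta<1$. Suppose that for every subspace $E$ of dimension at most $k+2$,*
$$\nu\{i:\operatorname{range}W_i\text{ is }\theta\text{-close to }E\}\le\zeta\le1/4.$$
*Then for $g\sim\mathcal N(0,I_n)$ and every $\lambda>0$,*
$$\mathbb P(W_i^\top g\notin B_i\text{ for all }i)\le8/\lambda^2+O_{R,\theta,\lambda}\big(k^{-1/2}+\zeta/a\big).$$

*Proof.* The matrix $\Sigma=\sum_i\nu_iW_iW_i^\top$ has trace $2$. Let $E_0$ be spanned by its top $k$ eigenvectors, and let $P$ be the projection onto $E_0^\perp$. Then
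$$\sum_{i,j}\nu_i\nu_j\|W_i^\top PW_j\|_F^2=\operatorname{tr}\big((P\Sigma P)^2\big)\le4/k.\tag{10}$$

Put $\mu_i=W_i^\top(I-P)g$, so that $\mathbb E\|\mu_i\|^2\le2$. With probability at least $1-8/\lambda^2$, we have $\nu\{\|\mu_i\|>\lambda\}\le1/4$. Condition on such a value of $(I-P)g$. Let $\mathcal I$ consist of those $i$ for which $\|\mu_i\|\le\lambda$ and $\operatorname{range}W_i$ is not $\theta$-close to $E_0$. Then $\nu(\mathcal I)\ge1/2$.

For $i\in\mathcal I$, write $PW_i=O_iH_i$, where $O_i$ has orthonormal columns and $\theta I\preceq H_i\preceq I$. The vector $\xi_i=O_i^\top g$ is conditionally standard Gaussian in $\mathbb R^2$. The event $\mathcal E_i=\{W_i^\top g\in B_i\}$ says that $\xi_i\in H_i^{-1}(B_i-\mu_i)$. This set has area at least $a$ and lies in the disc of radius $(R+\lambda)/\theta$. Thus the conditional probability $p_i$ of $\mathcal E_i$ satisfies $1/p_i=O(1/a)$.

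For $i,j\in\mathcal I$, the cross-covariance $\Gamma=O_i^\top O_j$ satisfies $\|\Gamma\|\le\theta^{-2}\|W_i^\top PW_j\|$. Suppose that $\operatorname{range}W_j$ is not $\theta$-close to $E_0+\operatorname{range}W_i$. Then every unit vector in $\operatorname{range}O_j$ is at distance at least $\theta$ from $\operatorname{range}O_i$, so $\|\Gamma\|^2\le1-\theta^2$.

Consider the ratio of the joint density of $(\xi_i,\xi_j)$ to the product of its marginals. It is a smooth function of $(\Gamma,\xi_i,\xi_j)$ on the compact convex set just described, and it equals one at $\Gamma=0$. Therefore
$$\frac{\mathbb P(\mathcal E_i\cap\mathcal E_j)}{p_ip_j}\le1+O(\|W_i^\top PW_j\|).$$
For each $i$, the remaining indices $j$ have total mass at most $\zeta$. For them the ratio is at most $1/p_i=O(1/a)$.

The variable $Z=\sum_{i\in\mathcal I}\nu_i\mathbf 1_{\mathcal E_i}/p_i$ has conditional mean at least $1/2$. By (10), its conditional variance is $O(k^{-1/2}+\zeta/a)$. Chebyshev's inequality now bounds the probability that $Z=0$. ∎

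**Proof of Proposition 3.8.** Put $\kappa=\kappa_0/3$, $\bar s=\sqrt n\,s_n\le1$ and $g=g_K$. Fix $G$ as in Lemmas 3.9 and 3.10. Let $\nu$ be the law of $(y_\omega,w_\omega)$ conditioned on regularity. It has finite support. For $(y,w)$ in the support, consider the event
$$\bar s\le\langle g,w\rangle\le2\bar s,\qquad|\langle g,y\rangle-1|\le n^{-3}\bar s.\tag{11}$$

The vector $y^\perp=y-\langle y,w\rangle w$ has $|\langle g_j,y^\perp\rangle|=1$ for all $j\in T$. So $1/(2A)\le\|y^\perp\|\le A$ by (4). In the orthonormal basis $(y^\perp/\|y^\perp\|,w)$, condition (11) describes a parallelogram of area at least $2\bar s^2/(An^3)$ inside a disc of constant radius.

Apply Lemma 3.11 with $k=\lfloor\sqrt n\rfloor$ and $\zeta=2e^{-\kappa_0n}$. Let $n\to\infty$ and then $\lambda\to\infty$. With high probability, (11) holds for some regular $\omega$, and also $\|g\|\le2\sqrt n$.

For this $\omega$, put $S=T\cup\{K\}$ and
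$$y^*=y+\frac{1-\langle g,y\rangle}{\langle g,w\rangle}\,w.$$
Then $|\langle g_j,y^*\rangle|=1$ on $S$, and $\|y^*-y\|\le n^{-3}$. By (6), $|\langle g_j,y^*\rangle|\le1-n^{-2}/2$ off $S$.

Finally, write $g-\langle g,w\rangle w=G_Tu$. Dropping the last coordinate and using (7) gives $\|u\|_1\le2n^{11/2}$. Let $v$ equal $-u$ on $T$, $1$ at $K$, and $0$ elsewhere. Then $Dv=sw$ with $s=\langle g,w\rangle/\sqrt n\in[s_n,2s_n]$. The vectors $\sqrt n\,y^*$, $w$ and $v$ satisfy Definition 3.6 with $M=n^6$. ∎

### Proofs of the main results

**Proof of Theorem 2.3.** For the upper bound, apply Lemma 3.2 with $\Lambda=1/\delta$ and $s=\delta\sqrt\eta/2$. Since $\rho\ge\delta C$, we have $\rho^2+6s^2C^2\le(\rho+\eta\delta C)^2$. Thus both maps are $\eta$-optimal, and the better one gives
$$L\le\frac{2\Theta}{\delta\sqrt\eta}+\frac{11}{\delta\max\{\eta,\delta\sqrt\eta\}}.$$

For the lower bound, use Lemma 3.3. Lemma 3.4 with $m=\min\{n-2,\lfloor\log_2K\rfloor-1\}\ge N/3$ gives the first term of (2). If $2\eta+8\delta\sqrt\eta\le1/4$, Lemma 3.5 gives the second. Otherwise the second term is at most $32/\delta$, which is at most a constant multiple of the first. ∎

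**Proof of Theorem 2.5.** (i) By Lemma 3.3 we may take $\epsilon=0$. If $\sigma_n\le n^{-19}$, apply Proposition 3.8 with $s_n=16n^{18}\sigma_n$. Lemma 3.7 then gives
$$L\ge\frac1{128\,n^{24}\sigma_n}\ge\frac{n^{-25}}{\sigma_n}$$
for all admissible $\delta$ and $\eta$ at once.

If $\sigma_n>n^{-19}$, a constant lower bound suffices. Take $x=d_1$, for which $C(x)\le\|x\|/(\|x\|+\delta)$. Since $\eta\le1/2$, $\delta\le1$ and $\|x\|\ge3/4$, an $\eta$-optimal code has residual at most $6\|x\|/7$. Hence $\|f(x)\|_1\ge\|x\|/14$, while $f(0)=0$.

(ii) By (4), the pseudoinverse is a right inverse of $D$ with $\|D^+z\|_1\le\beta\|z\|$, where $\beta=A\sqrt n$. Adding $D^+(x'-x)$ to a code of $x$ shows that $C$ is $\beta$-Lipschitz. Put $\sigma=\eta+\sqrt{\delta\eta}$, and take $f_1$ from Lemma 3.2 with $s=\sigma/(4\beta)$. Then $\operatorname{Lip}(f_1)=O(n/\sigma)$.

Since $6s^2\le\eta^2/\beta^2+2\delta\eta/\beta$, the residual $r(x)=x-Df_1(x)$ has norm at most $\rho(x)+\eta C(x)/\beta$. Let $e(x)$ be $r(x)$ minus its projection onto the ball of radius $\rho(x)$. Then $\|e(x)\|\le\eta C(x)/\beta$, so $f_1+D^+e$ is $\eta$-optimal. The vector $e$ is a $1$-Lipschitz function of each of $r$ and $\rho$. Hence this encoder has Lipschitz constant $O(n^{3/2}/\sigma)$, which is at most $n^2/\sigma$ for large $n$. ∎

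**Proof of Corollary 2.6.** The first assertion is Theorem 2.5(i) with $\eta=0$ and $\sigma_n=e^{-\kappa n}$. For the second, take $s_n=e^{-\kappa n}$ in Proposition 3.8. Apply (3) with $\delta=\eta=0$ to $a=e_K+\lambda v_\pm$, where $\lambda>0$. The two data points tend to $d_K$ as $\lambda\to0$. They are at distance $\lambda s\le2\lambda e^{-\kappa n}$, while the last coefficients of their solutions differ by $\lambda$. ∎

## 4. Conclusion

We have determined, up to absolute constants, the worst-case stability attainable by near-optimal $\ell_1$ encoders for the regularised LIP of [1] when $0<\delta\le1/4$. For Gaussian dictionaries of fixed redundancy, exact solutions are exponentially unstable for every $\delta\in[0,1]$. At accuracies $\eta\ge e^{-\kappa n}$, a fixed $\delta\in(0,1]$ lowers the best Lipschitz constant from $\eta^{-1}$ to $\eta^{-1/2}$, up to polynomial factors in $n$. The exact polynomial factors and the best exponent $\kappa(\alpha)$ remain open. Our encoders average many codes, and we do not know whether they can be made sparse without losing stability.

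## References

[1] M. R. Sheriff and D. Chatterjee, Novel min-max reformulations of linear inverse problems, arXiv:2007.02448, 2020.

[2] E. J. Candès, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, *Comm. Pure Appl. Math.* 59 (2006).

[3] O. L. Mangasarian and T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, *SIAM J. Control Optim.* 25 (1987).

[4] A. Berk, S. Brugiapaglia and T. Hoheisel, LASSO reloaded: a variational analysis perspective with applications to compressed sensing, *SIAM J. Math. Data Sci.* 5 (2023).

[5] M. J. Todd, L. Tunçel and Y. Ye, Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems, *Math. Program.* 90 (2001).

[6] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* 22 (2022).

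[7] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, Optimal approximation-smoothness tradeoffs for soft-max functions, *NeurIPS*, 2020.

[8] N. J. Kalton, Spaces of Lipschitz and Hölder functions and their applications, *Collect. Math.* 55 (2004).

[9] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994).

[10] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[11] A. Yu. Garnaev and E. D. Gluskin, On widths of the Euclidean ball, *Soviet Math. Dokl.* 30 (1984).

[12] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004). See also E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, *FOCS*, 2025.
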